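\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ba}{{\bm a}}
\newcommand{\bc}{{\bm c}}
\newcommand{\bx}{{\bm x}}
\newcommand{\by}{{\bm y}}
\newcommand{\bz}{{\bm z}}
\newcommand{\bdelta}{{\bm \delta}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\fl}{\operatorname{fl}}
\newcommand{\half}[1]{\lfloor #1/2\rfloor}

\title{A Short Proof of the Error Bound for Inline Fixed-Precision\\
ZFP Compression in Lipschitz Iterative Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A simulation can reduce data motion by keeping its state in a ZFP compressed
array, at the price of a new error in every iteration. Fox, Diffenderfer,
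Hittinger, Sanders, and Lindstrom bounded the accumulated error for Lipschitz
continuous advancement operators. Their proof depends on a lengthy earlier
analysis of a single use of ZFP. We give a short proof that starts from the
definition of the algorithm, in the same setting: fixed-precision mode, with no
overflow or underflow. The analysis of the decorrelating transform is replaced
by one inequality for vectors of four integers, applied once per axis. The
resulting constant is slightly smaller and is valid for any number of retained
bit planes. We also show that the companion bound for linear operators is false
as stated in the arXiv version of their paper. It holds if the powers of the
operator are bounded in the maximum norm. Under the stated $2$-norm hypothesis
it needs a factor of order $\sqrt n$, where $n$ is the number of unknowns.
\end{abstract}

\section{Introduction}
\label{sec:introduction}
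In large simulations, moving floating-point data often costs more than
computing with it. Lossy compression reduces this cost, and it has been tested
both for checkpoints~\cite{calhoun} and for the evolving solution
state~\cite{laney}. ZFP~\cite{zfp,zfp-doc} suits the second use because it
compresses a $d$-dimensional array in independent blocks of $4^d$ values. Since
the state is then compressed and decompressed at every step, one needs to know
how the resulting errors accumulate.

Fox, Diffenderfer, Hittinger, Sanders, and Lindstrom~\cite{inline} addressed
this question for the fixed-precision mode. Let $C$ and $D$ denote compression
and decompression, let $g:\mathbb{R}^n\to\mathbb{R}^n$ be the
\emph{advancement operator} of an iterative or time-stepping method, and put
\begin{equation}\label{eqn:schemes}
\by_{t+1}=g(\by_t),\qquad \bx_{t+1}=g(DC(\bx_t)),\qquad \bx_0=\by_0,
\end{equation}
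where the compression at step $t$ retains $\beta_t$ bit planes. Their main
result~\cite[Theorem~3.3]{inline} says that if $g$ has Lipschitz constant $L_l$
in the maximum norm, then
\begin{equation}\label{eqn:target}
\|\bx_{t+1}-\by_{t+1}\|_\infty
\le\sum_{j=0}^t L_l^{t-j+1}K_{\beta_j}\|\bx_j\|_\infty,
\end{equation}
with the explicit constant $K_\beta$ recalled in~\eqref{eqn:K}.

The proof in~\cite{inline} is a brief recursion, and all of its difficulty lies
in the single use bound $\|DC(\bx)-\bx\|_\infty\le K_\beta\|\bx\|_\infty$,
quoted from Diffenderfer et al.~\cite[Theorem~5.2]{errorzfp}. The only earlier
proof of that bound known to us is the one in~\cite{errorzfp}, whose framework
is also used in the later bias analysis~\cite{bias}. It constructs normed
spaces of infinite binary and negabinary bit vectors, and defines a lossy and a
lossless operator for the stages of ZFP. It estimates the distance between the
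integer forward transform and a Kronecker power of a $4\times4$ matrix. It uses
the fact that the backward transform is exactly linear once at least $2d$ bit
planes are discarded, leaving the other cases to an appendix. Finally, it
compounds the relative errors of the stages.

In this paper, we prove~\eqref{eqn:target}, including the single use bound,
without these ingredients. The decoder retraces the steps of the encoder in
reverse, so each integer that it computes can be compared with the integer that
the encoder held at the same point. If $E$ is the largest such difference, then
undoing the transform along one axis multiplies $E+2$ by at most $15/4$
(Lemma~\ref{lemma:axis}). This one inequality accounts for the round-off of
both transforms and for the amplification of the discarded bits. It needs no
exact transform for comparison and no lower limit on the number of discarded
planes.

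The other ingredients are not new, and we reprove them in a line or two each.
The estimates for the negabinary tail and the format conversions
are those of~\cite[Lemma~3.7 and Proposition~4.1]{errorzfp}, and the recursions
in time are those of~\cite{inline}. That a rounded lifting step can be undone
exactly is standard~\cite{lifting}, and is noted for ZFP in~\cite{bias}.
Referring round-off back to the input of a step is the viewpoint of backward
error analysis~\cite{higham}.

Section~\ref{sec:notation} defines the algorithm and proves the single use
bound. Section~\ref{sec:bounds} deduces~\eqref{eqn:target} and a corrected form
of the companion result for linear operators~\cite[Theorem~3.8]{inline}.
Section~\ref{sec:example} shows by an example that the correction is necessary.

\section{Preliminary Definitions and the Single Use Bound}
\label{sec:notation}
We first write out ZFP in ordinary integer arithmetic, following~\cite{errorzfp}
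and~\cite[Section~3]{bias}. As in the model used there and in~\cite{inline},
integers and exponents are unbounded, so that overflow and underflow do not
occur.

Put $\epsilon_r=2^{1-r}$. Let $k$ be the precision of the floating-point format
and $q$ that of the block-floating-point format. In practice $(k,q)$ is
$(24,30)$ or $(53,62)$, but $k$, $q$, and $d$ may be any positive integers. We
write $\fl$ for componentwise rounding to $k$ bits, in any rounding mode, so
that $|\fl(z)-z|\le\epsilon_k|z|$. There are $q+2$ bit planes, of which $\beta$
are retained. Throughout, $\beta$ and each $\beta_j$ are arbitrary elements of
$\{0,1,\dots,q+2\}$.

\subsection{Compression and Decompression Operators}
The decorrelating transform is built from two maps $B$, $R$ on pairs of
integers, which the decoder undoes with $\bar B$, $\bar R$:
\begin{align*}
B(u,v)&=(s,\ v-s), & \text{where } s&=\half{(u+v)},\\
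\bar B(s,w)&=(s-w,\ s+w),\\
R(u,v)&=(s,\ v-\half{s}), & \text{where } s&=u+\half{v},\\
\bar R(s,w)&=(s-\half{v},\ v), & \text{where } v&=w+\half{s}.
\end{align*}
A subscript $ij$ means that the map acts in place on entries $i$ and $j$, in
that order, of a vector in $\mathbb{Z}^4$. With the rightmost map acting first,
the forward and backward transforms are
\begin{equation}\label{eqn:FG}
F=R_{42}\,B_{42}\,B_{13}\,B_{32}\,B_{14},\qquad
G=\bar B_{14}\,\bar B_{32}\,\bar B_{13}\,\bar B_{42}\,\bar R_{42}.
\end{equation}
The five factors are the five rows of~\cite[Table~2]{bias}. On a block of $4^d$
integers, $F_i$ and $G_i$ apply $F$ and $G$ to every line of four entries
parallel to the $i$-th axis.

An array is split into blocks, which are processed independently. Incomplete
blocks are padded with copies of their own entries, which leaves their maximum
norm unchanged. A zero block is stored exactly. A nonzero block
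$\bx\in\mathbb{R}^{4^d}$ goes through the following steps.
\begin{enumerate}
\item Choose $e\in\mathbb{Z}$ with $2^e\le\|\bx\|_\infty<2^{e+1}$ and put
$h=2^e\epsilon_q$. Round the entries of $\bx/h$ toward zero to get an integer
block $\ba^{(0)}$.
\item Compute $\ba^{(i)}=F_i(\ba^{(i-1)})$ for $i=1,\dots,d$.
\item Write each entry of $\ba^{(d)}$ in negabinary, as
$\sum_{j\ge0}b_j(-2)^j$ with $b_j\in\{0,1\}$. Set the digits with
$j<p:=q+2-\beta$ to zero, and call the result $\bc^{(d)}$.
\item Compute $\bc^{(i-1)}=G_i(\bc^{(i)})$ for $i=d,\dots,1$.
\item Return $DC(\bx)=\fl(h\,\bc^{(0)})$.
\end{enumerate}
Steps 1--3 form $C$, and Steps 4--5 form $D$. The reordering and embedded coding
of the retained bits are lossless and have no effect on $DC$.

\subsection{Single Use Error Bound}
The constant used in~\cite{errorzfp,inline} is
\begin{equation}\label{eqn:K}
K_\beta=\Big(\frac{15}{4}\Big)^d\Big((1+\epsilon_k)\Big(\frac83\epsilon_\beta
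+\epsilon_q\Big(1+\frac83\epsilon_\beta\Big)
\big(k_\cT(1+\epsilon_q)+1\big)\Big)+\epsilon_k\Big),
\end{equation}
where $k_\cT=\frac74(2^d-1)$. Our argument produces
\begin{equation}\label{eqn:kappa}
\kappa_\beta=\Big(\frac{15}{4}\Big)^d(1+\epsilon_k)
\Big(\frac83\epsilon_\beta+2\epsilon_q\Big)+\epsilon_k .
\end{equation}
Since $k_\cT+1>2$, comparing terms gives $\kappa_\beta<K_\beta$. The next lemma
is all that we need to know about the transform.

\begin{lemma}[One Axis]\label{lemma:axis}
For all $\ba,\bc\in\mathbb{Z}^4$,
\begin{equation}\label{eqn:axis}
\|G(\bc)-\ba\|_\infty+2\le\frac{15}{4}\big(\|\bc-F(\ba)\|_\infty+2\big).
\end{equation}
\end{lemma}

\begin{proof}
Apply the factors of $G$ to $\bc$ one at a time. By the \emph{error} of an entry
we mean its current value minus its value at the matching point of the
computation of $F(\ba)$. Initially the errors have size at most
$E:=\|\bc-F(\ba)\|_\infty$, and at the end they form the vector $G(\bc)-\ba$.

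If $(s,w)=B(u,v)$, then $s+w=v$ and $s-w\in\{u,u-1\}$. Hence
\begin{equation}\label{eqn:rule}
\bar B\ \text{turns errors }\sigma,\omega\text{ into errors of size at most }
\max_{\pm}|\sigma\pm\omega|+1 .
\end{equation}
If $(s,w)=R(u,v)$, then $\bar R(s,w)=(u,v)$. Each halving of a number $z$
returns a value in $[\frac z2-\frac12,\frac z2]$, so $\bar R$ turns errors
$(\sigma,\omega)$ into errors $(\mu,\nu)$ with
\[
\nu=\omega+\tfrac12\sigma+r,\qquad \mu=\sigma-\tfrac12\nu+r',
\qquad |r|,|r'|\le\tfrac12 .
\]
For the first factor $\bar R_{42}$ we have $|\sigma|,|\omega|\le E$, so both
\[
\mu+\nu=\tfrac54\sigma+\tfrac12\omega+\tfrac12r+r'
\qquad\text{and}\qquad
\mu-\nu=\tfrac14\sigma-\tfrac32\omega-\tfrac32r+r'
\]
have size at most $\frac74E+\frac54$. By~\eqref{eqn:rule}, $\bar B_{42}$ leaves
errors of size at most $\frac74E+\frac94$ in entries $2$ and $4$, and
$\bar B_{13}$ leaves errors of size at most $2E+1$ in entries $1$ and $3$. Each
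of $\bar B_{32}$ and $\bar B_{14}$ combines one entry from each of these pairs.
Using~\eqref{eqn:rule} again,
\[
\|G(\bc)-\ba\|_\infty\le\big(\tfrac74E+\tfrac94\big)+(2E+1)+1
=\tfrac{15}{4}E+\tfrac{17}{4}\le\tfrac{15}{4}(E+2)-2 .\qedhere
\]
\end{proof}

The two sides of~\eqref{eqn:axis} have the same form, so the inequality can be
chained over the $d$ axes.

\begin{theorem}[Single Use]\label{thm:single}
For every real $d$-dimensional array $\bx$ and every $0\le\beta\le q+2$,
\[
\|DC(\bx)-\bx\|_\infty\le\kappa_\beta\|\bx\|_\infty .
\]
\end{theorem}

\begin{proof}
It suffices to treat one nonzero block. Put
$E_i=\|\bc^{(i)}-\ba^{(i)}\|_\infty$. The place values discarded in Step~3
alternate in sign, so
\[
E_d\le 2^{p-1}\big(1+\tfrac14+\tfrac1{16}+\cdots\big)=\tfrac23\,2^p .
\]
Lemma~\ref{lemma:axis}, applied to each line parallel to the $i$-th axis, gives
$E_{i-1}+2\le\frac{15}{4}(E_i+2)$. Let $\bz=h\,\bc^{(0)}$. Since
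$\|\ba^{(0)}-\bx/h\|_\infty\le1$, $h\le\epsilon_q\|\bx\|_\infty$, and
$2^p\epsilon_q=4\epsilon_\beta$, we obtain
\[
\|\bz-\bx\|_\infty\le h(E_0+1)\le h\Big(\frac{15}{4}\Big)^d(E_d+2)
\le\Big(\frac{15}{4}\Big)^d\Big(\frac83\epsilon_\beta+2\epsilon_q\Big)
\|\bx\|_\infty .
\]
Finally,
\[
\|\fl(\bz)-\bx\|_\infty\le\|\bz-\bx\|_\infty+\epsilon_k\|\bz\|_\infty
\le(1+\epsilon_k)\|\bz-\bx\|_\infty+\epsilon_k\|\bx\|_\infty
\le\kappa_\beta\|\bx\|_\infty .\qedhere
\]
\end{proof}

Theorem~\ref{thm:single} contains the bound quoted
in~\cite[Theorem~2.2]{inline} and drops two of its hypotheses. The entries of
$\bx$ need not be $k$-bit numbers, which matters because $g$ is an arbitrary
real map. Nor do we need $\beta\le q-2d+2$, a condition that excludes the value
$\beta=64$ used in the experiments of~\cite{inline}.

\begin{remark}
In~\cite{errorzfp,bias}, $D$ is written with the linear backward transform,
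which is $G$ with the floors in $\bar R$ removed. The two decoders agree when
$\beta\le q-2d+2$, but we do not rely on this. Exact halving also returns a
value in $[\frac z2-\frac12,\frac z2]$, so the proof of Lemma~\ref{lemma:axis}
applies unchanged to the linear transform and any $\bc\in\mathbb{R}^4$. All of
our results therefore hold for either decoder.
\end{remark}

\section{Error Bounds for Inline Use of ZFP}
\label{sec:bounds}
We consider the two classes of advancement operators studied in~\cite{inline}.
In both cases $\bx_t$ and $\by_t$ are given by~\eqref{eqn:schemes}, and we write
$\bdelta_j=DC(\bx_j)-\bx_j$.

\begin{definition}
A map $g:\mathbb{R}^n\to\mathbb{R}^n$ is \textbf{Lipschitz continuous} with
constant $L_l$ if $\|g(\bx)-g(\by)\|_\infty\le L_l\|\bx-\by\|_\infty$ for every
pair $\bx,\by$.
\end{definition}

\begin{definition}
A real $n\times n$ matrix $A$ is \textbf{Kreiss bounded} with constant $L_k$ if
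each of its powers satisfies $\|A^i\|_2\le L_k$.
\end{definition}

\subsection{Lipschitz Continuous Advancement Operator}
The main result now follows by the recursion of~\cite{inline}.

\begin{theorem}[Lipschitz Continuous Advancement Operator]\label{thm:lip}
Let $g$ be Lipschitz continuous with constant $L_l$, and let
$0\le\beta_j\le q+2$ for all $j$. Then, for every $t\ge0$,
\[
\|\bx_{t+1}-\by_{t+1}\|_\infty
\le\sum_{j=0}^t L_l^{t-j+1}\kappa_{\beta_j}\|\bx_j\|_\infty .
\]
In particular, \eqref{eqn:target} holds.
\end{theorem}

\begin{proof}
By the Lipschitz property and Theorem~\ref{thm:single},
\[
\|\bx_{t+1}-\by_{t+1}\|_\infty\le L_l\|\bx_t+\bdelta_t-\by_t\|_\infty
\le L_l\|\bx_t-\by_t\|_\infty+L_l\kappa_{\beta_t}\|\bx_t\|_\infty .
\]
Induction from $\bx_0=\by_0$ gives the bound, and $\kappa_\beta<K_\beta$
gives~\eqref{eqn:target}.
\end{proof}

\subsection{Kreiss Bounded Linear Advancement Operator}
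For $g(\bx)=A\bx$ with $A$ Kreiss bounded, \cite[Theorem~3.8]{inline} asserts
that
\begin{equation}\label{eqn:claimed}
\|\bx_{t+1}-\by_{t+1}\|_\infty\le L_k\sum_{j=0}^tK_{\beta_j}\|\bx_j\|_\infty .
\end{equation}
The proof there uses $\|A^i\|_\infty\le\|A^i\|_2$. This comparison of norms
holds for vectors but not for matrices, and Section~\ref{sec:example} shows
that~\eqref{eqn:claimed} itself can fail. The next theorem gives two repairs:
one changes the norm in the hypothesis, and the other changes the conclusion.

\begin{theorem}[Bounded Linear Advancement Operator]\label{thm:linear}
Let $g(\bx)=A\bx$, and let $0\le\beta_j\le q+2$ for all $j$.
\begin{enumerate}
\item[(i)] If $\|A^i\|_\infty\le L_k$ for all $i\ge1$, then~\eqref{eqn:claimed}
holds, even with $\kappa_{\beta_j}$ in place of $K_{\beta_j}$.
\item[(ii)] If $A$ is Kreiss bounded with constant $L_k$, then
\[
\|\bx_{t+1}-\by_{t+1}\|_\infty\le\|\bx_{t+1}-\by_{t+1}\|_2
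\le L_k\sum_{j=0}^t\kappa_{\beta_j}
\min\big\{\sqrt n\,\|\bx_j\|_\infty,\ 2^d\|\bx_j\|_2\big\}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
By induction, $\bx_{t+1}-\by_{t+1}=\sum_{j=0}^tA^{t-j+1}\bdelta_j$. Taking
maximum norms and using Theorem~\ref{thm:single} gives (i). For (ii), take
$2$-norms and bound $\|\bdelta_j\|_2$ in two ways. First,
$\|\bdelta_j\|_2\le\sqrt n\,\|\bdelta_j\|_\infty
\le\sqrt n\,\kappa_{\beta_j}\|\bx_j\|_\infty$. Second, each block $\bm b$ of
$\bx_j$, taken without its padding, contributes at most
$4^d\kappa_{\beta_j}^2\|\bm b\|_\infty^2\le4^d\kappa_{\beta_j}^2\|\bm b\|_2^2$
to $\|\bdelta_j\|_2^2$. Summing over the blocks gives
$\|\bdelta_j\|_2\le2^d\kappa_{\beta_j}\|\bx_j\|_2$.
\end{proof}

Thus a Kreiss bounded operator still has an error bound with no factor
depending on $n$, provided that the state is measured in the $2$-norm.

\section{Numerical Example}
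\label{sec:example}
The following counterexample to~\eqref{eqn:claimed} can be checked by hand. Take
$d=1$, double precision $(k,q)=(53,62)$, and $\beta_0=32$. Let $n$ be a multiple
of $4$, and let every entry of $\bx_0$ equal $1+2^{-30}$.

In each block, $h=2^{-61}$, $p=32$, and $\ba^{(0)}=(m,m,m,m)$, where
\[
m=2^{61}+2^{31}=(-2)^{62}+(-2)^{61}+(-2)^{32}+(-2)^{31}.
\]
The forward transform gives $(m,0,0,0)$. Step~3 deletes the term $(-2)^{31}$
and leaves $(m',0,0,0)$ with $m'=m+2^{31}$. The backward transform gives
$(m',m',m',m')$, and $hm'=1+2^{-29}$ needs no rounding. So every entry of
$\bdelta_0$ equals $2^{-30}$.

Let $A$ have all entries of its first row equal to $n^{-1/2}$ and all other
entries zero. Then $\|A\|_2=1$, so $A$ is Kreiss bounded with $L_k=1$.
Formula~\eqref{eqn:K} gives $K_{32}<5\cdot2^{-30}+2^{-49}$, and therefore
\[
\|\bx_1-\by_1\|_\infty=\|A\bdelta_0\|_\infty=\sqrt n\cdot2^{-30},
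\qquad\text{while}\qquad
L_kK_{32}\|\bx_0\|_\infty<6\cdot2^{-30}.
\]
Hence~\eqref{eqn:claimed} fails at $t=0$ as soon as $n\ge36$. The ratio of its
two sides exceeds $\sqrt n/6$, so the factor $\sqrt n$ in
Theorem~\ref{thm:linear}(ii) is of the right order.

\section{Conclusion}
We have proved the error bound of~\cite{inline} for Lipschitz continuous
advancement operators directly from the definition of fixed-precision ZFP,
assuming as before that overflow and underflow do not occur. The whole proof
consists of Lemma~\ref{lemma:axis}, its iteration over the axes in
Theorem~\ref{thm:single}, and the recursion in Theorem~\ref{thm:lip}. Comparing
the decoder with the encoder removes the need for bit-vector spaces, for a
separate estimate of the forward transform, and for a case distinction on
$\beta$. For Kreiss bounded operators the bound stated in~\cite{inline} does not
hold in general, and Theorem~\ref{thm:linear} replaces it. We have not revisited
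the other results of~\cite{inline}, such as those on iteration counts,
successive displacement, and stationary methods.

\end{document}
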